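# Diversity-Preserving $K$-Armed Bandits: A Short Proof of Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadiji, Gerchinovitz, Loubes and Stoltz (2024) studied a UCB strategy for bandits whose arms must be drawn from a distribution in a given polytope. They showed that its regret is at most logarithmic, and is bounded if every optimal distribution has full support. We derive both bounds from a single inequality, for the same strategy and with explicit constants. The proof uses no deviation bound on the numbers of pulls. It also needs a weaker assumption: one optimal distribution with full support is enough.

## 1 Introduction

A recommender system that only maximizes payoff ends up showing very few items. To prevent this, Celis et al. (2019) require the learner to draw each item from a distribution in a prescribed set, for instance the set of distributions that give every item some minimal probability.

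**The result by Hadiji et al. (2024).** Such a constraint can make learning cheaper, because an optimal distribution may keep sampling all arms at no cost. The main theorem of Hadiji et al. (2024, Theorem 1) confirms this for polytopes. A natural UCB strategy always has $O(\ln T)$ regret, and its regret is bounded when all optimal distributions have full support.

**Overview of our results.** We give a short, self-contained proof of this theorem. The exploration bonus of the strategy is somewhat larger than the estimation error. The usual analysis discards the excess, but keeping it shows directly that no arm is neglected for long.

### 1.1 The diversity-preserving setting

A bandit problem is a vector $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $\mathbb R$, with means $\mu=(\mu_1,\dots,\mu_K)$. We write $[K]=\{1,\dots,K\}$. The learner knows a polytope $\mathcal P$ of probability vectors on $[K]$, whose finite set of vertices is denoted by $\operatorname{Ext}(\mathcal P)$.

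> **Box A: Protocol (Celis et al., 2019).** In each round $t=1,2,\dots$:
> 1. the learner chooses $p_t\in\mathcal P$;
> 2. given the past and $p_t$, an arm $A_t$ is drawn from $p_t$;
> 3. given the past, $p_t$ and $A_t$, a payoff $Y_t$ is drawn from $\nu_{A_t}$, and the learner observes $(A_t,Y_t)$.

The gap of $p\in\mathcal P$ and the regret are
$$
\Delta(p)=\max_{p'\in\mathcal P}\langle p',\mu\rangle-\langle p,\mu\rangle
\qquad\text{and}\qquad
R_T=\mathbb E\sum_{t=1}^T\Delta(p_t).
$$
Let $\operatorname{Opt}=\{p\in\mathcal P:\Delta(p)=0\}$. Let $\Delta$ and $\Delta_{\max}$ be the smallest positive gap and the largest gap of a vertex. If no vertex has a positive gap, then $R_T=0$, so we exclude that case.

### 1.2 Overview of our proof and comparison to Hadiji et al. (2024)

**The proof by Hadiji et al. (2024).** Their Appendix A contains two separate arguments. The first gives the logarithmic bound. It counts the plays of each suboptimal vertex and converts them into pulls of arms, through a binomial comparison and Bernstein's inequality.

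The second gives bounded regret. It fixes a burn-in time and intersects the confidence events of all rounds after $t/4$. One application of the Hoeffding–Azuma inequality shows that optimal vertices fill half of the first $t$ rounds. Another shows that all arms are then pulled often enough. The logarithmic bound pays for the burn-in period.

**The proof in this article: Section 2 and Appendix A.** The only concentration result we use is the Chernoff bound for empirical means, which the original proof also needs. We never count plays of vertices. The binomial comparison, Bernstein's inequality, both Hoeffding–Azuma arguments and the burn-in computation all disappear. Instead, we prove one bound,
$$
R_T\le C_\nu\,\mathbb E\bigl[\ln\min\{\tau,T\}\bigr]+c_\nu,
$$
where $\tau$ is the last time at which some arm is undersampled. This contains the logarithmic bound. Bounded regret follows from a short computation showing that $\mathbb E\sqrt\tau<\infty$.

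### 1.3 Literature review

**Techniques we borrow.** Subtracting the minimal gap, so that well-sampled arms cost nothing, is the reverse amortization of Wang and Chen (2017). Replacing an average over arms by the arm actually drawn is the triggering probability equivalence of X. Liu et al. (2023). Our logarithmic bound combines these two ideas with the union bound of Auer et al. (2002), and we claim no novelty for that combination. Our contribution is the passage from there to bounded regret.

**Bounded regret in structured bandits.** Hadiji et al. (2024) adapt a scheme of Lattimore and Munos (2014), which first proves that optimal actions are played often with high probability. Hao et al. (2020) and Papini et al. (2021) obtain related results for linear contextual bandits. We rely instead on the tendency of UCB to balance its bonuses. Kalvit and Zeevi (2020) studied this tendency for classical bandits with equal means.

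**Constraints and mediator feedback.** Constant regret is known in several related models when every action can reach every arm (Sarıtaç and Tekin, 2017; Metelli et al., 2021; Nair et al., 2021; Q. Liu et al., 2022). In that case exploration is guaranteed whatever the learner does. Drazkowski et al. (2026) require coverage only by the optimal action, but they analyze a different, Tsallis-entropy algorithm, with bounded losses and a unique optimum. For the full theorem considered here, the only earlier proof we know is the original one.

## 2 The diversity-preserving UCB strategy and its regret

We assume that the arms are $\sigma^2$-sub-Gaussian for a known $\sigma>0$:
$$
\int e^{\lambda(y-\mu_a)}\,\mathrm d\nu_a(y)\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }\lambda\in\mathbb R,\ a\in[K].
$$
Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds, and let $\widehat\mu_a(t)$ be their average payoff. If $N_a(t)=0$, then $\widehat\mu_a(t)$ is set to a fixed value $u_0\in\mathbb R$. For $t\ge1$, define
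$$
n_a(t)=\max\{N_a(t),1\},\qquad
b_a(t)=\sqrt{\frac{8\sigma^2\ln t}{n_a(t)}},\qquad
U_a(t)=\widehat\mu_a(t)+b_a(t).
$$

> **Box B: Diversity-preserving UCB (Hadiji et al., 2024).** Set $U(0)=(u_0,\dots,u_0)$. In round $t\ge1$, choose
> $$p_t\in\operatorname*{argmax}_{p\in\operatorname{Ext}(\mathcal P)}\langle p,U(t-1)\rangle,$$
> with any tie-breaking rule, possibly randomized.

The bounds involve the quantities
$$
d=\max_{a\in[K]}|\mu_a-u_0|,\qquad
\beta=10K+e^{2d^2/(9\sigma^2)},\qquad
\kappa=\frac{98\sigma^2}{\Delta^2},\qquad
q=\max_{p\in\operatorname{Opt}}\,\min_{a\in[K]}p_a .
$$

**Theorem 1.** *For every polytope $\mathcal P$, every $\sigma^2$-sub-Gaussian problem $\nu$ and every $T\ge1$, the strategy of Box B satisfies*
$$
R_T\le C_\nu\ln T+c_\nu,
\qquad\text{where}\quad C_\nu=\frac{98K\sigma^2}{\Delta},\quad c_\nu=(1+\beta)\Delta_{\max}. \tag{1}
$$
*If $q>0$, then moreover*
$$
\sup_{T\ge1}R_T\le 2C_\nu\ln\Bigl(1+3\kappa^2\bigl(\beta+3K(7/q)^4\bigr)\Bigr)+c_\nu<\infty. \tag{2}
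$$

The proof is in Appendix A. We first discuss the assumption, the constants and the idea.

**Cases covered by Theorem 1.** Hadiji et al. (2024) obtain bounded regret when $p^\star_{\min}=\min_{p\in\operatorname{Opt}}\min_a p_a$ is positive. Since $q\ge p^\star_{\min}$, their case is included. The inclusion is strict.

**Example 1.** Take $K=3$, $\mathcal P=\{p:p_1\le p_3\}$ and $\mu=(1,1/2,0)$. The optimal vertices are $(0,1,0)$ and $(1/2,0,1/2)$, so $p^\star_{\min}=0$. The uniform distribution is also optimal, so $q=1/3$. The regret is therefore bounded, although the strategy never plays a distribution with full support.

**The closed-form constants.** If the payoffs and $u_0$ lie in $[0,1]$ and $\sigma^2=1/4$, then $\beta\le10K+3$. More generally, for bounded $d/\sigma$, the bound (2) is at most of order
$$
\frac{K\sigma^2}{\Delta}\ln\Bigl(2+\frac{K\sigma}{\Delta q}\Bigr)+K\Delta_{\max}.
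$$
Unlike the original constants, ours contain no sum over vertices and do not depend on the small coordinates of suboptimal vertices. They do grow exponentially in $d^2/\sigma^2$, which is unavoidable for this strategy. Appendix B proves this and compares the numerical factors.

**Intuition of the proof.** With high probability, for every optimal $p^\star$,
$$
\Delta(p_{t+1})+\tfrac14\langle p^\star,b(t)\rangle\le\tfrac74\langle p_{t+1},b(t)\rangle.
$$
The right-hand side is proportional to the expected bonus of the next arm pulled. It cannot be large very often, since pulling an arm reduces its bonus. Hence neither term on the left is large very often. For the first term, this is the logarithmic regret bound. For the second, when $p^\star$ has full support, it says that every arm becomes well sampled.

## 3 Conclusion and limitations

Both regret bounds for the diversity-preserving UCB strategy follow from one optimism inequality and a count of pulls. The argument needs the indexes to exceed the means by a fixed fraction of the bonus. It therefore does not apply as written to indexes truncated at a known maximal payoff. We have not revisited the lower bounds of Hadiji et al. (2024) or their result for balls.

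## Appendix A. Proof of Theorem 1

### A.1 Standard facts

**Confidence events.** For $t\ge1$, let
$$
\mathcal E_t=\bigl\{\,|\widehat\mu_a(t)-\mu_a|\le\tfrac34 b_a(t)\ \text{ for all }a\in[K]\,\bigr\}.
$$

**Lemma 1.** $\sum_{t\ge1}\mathbb P(\mathcal E_t^c)\le\beta$.

*Proof.* By successive conditioning and the sub-Gaussian assumption,
$$
\mathbb E\exp\Bigl(\sum_{s=1}^t\mathbf 1_{\{A_s=a\}}\bigl(\lambda(Y_s-\mu_a)-\lambda^2\sigma^2/2\bigr)\Bigr)\le1.
$$
For $n\ge1$ and $x\ge0$, Markov's inequality with $\lambda=\pm x/\sigma^2$ gives
$$
\mathbb P\bigl(N_a(t)=n,\ |\widehat\mu_a(t)-\mu_a|>x\bigr)\le2e^{-nx^2/(2\sigma^2)}.
$$
At $x=\frac34\sqrt{8\sigma^2(\ln t)/n}$, this bound equals $2t^{-9/4}$. An arm with $N_a(t)=0$ has error at most $d$, so it cannot violate $\mathcal E_t$ once $t\ge e^{2d^2/(9\sigma^2)}$. For such $t$, a union bound over $a$ and $1\le n\le t$ gives $\mathbb P(\mathcal E_t^c)\le2Kt^{-5/4}$. Bound the earlier probabilities by $1$ and use $\sum_{t\ge1}t^{-5/4}\le5$. ∎

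**Counting pulls.** Let $Z_1,\dots,Z_K\ge0$ be determined by the first $t$ rounds. Since $A_{t+1}$ is drawn from $p_{t+1}$,
$$
\mathbb E\sum_{a}p_{t+1,a}Z_a=\mathbb E\,Z_{A_{t+1}}. \tag{3}
$$
Each pull of an arm increases its count by one. Hence, on every trajectory and for every function $f\ge0$,
$$
\sum_{t\ge1}f\bigl(n_{A_{t+1}}(t)\bigr)\le K\Bigl(f(1)+\sum_{n\ge1}f(n)\Bigr). \tag{4}
$$

### A.2 Proof of the two regret bounds

Define the smallest count and the last time at which it is too small:
$$
m(t)=\min_{a\in[K]}n_a(t),\qquad
\tau=\sup\{t\ge1: m(t)<\kappa\ln t\}.
$$
We set $\tau=1$ if the set is empty, and we allow $\tau=\infty$.

**Step 1: Optimism, keeping the excess.** On $\mathcal E_t$, we have $\frac14b_a(t)\le U_a(t)-\mu_a\le\frac74b_a(t)$ for all $a$. The vertex $p_{t+1}$ maximizes $\langle\,\cdot\,,U(t)\rangle$ over all of $\mathcal P$. Thus, for any $p^\star\in\operatorname{Opt}$,
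$$
\bigl\langle p^\star,\mu+\tfrac14b(t)\bigr\rangle
\le\langle p^\star,U(t)\rangle
\le\langle p_{t+1},U(t)\rangle
\le\bigl\langle p_{t+1},\mu+\tfrac74b(t)\bigr\rangle.
$$
Rearranging gives
$$
\Delta(p_{t+1})+\tfrac14\langle p^\star,b(t)\rangle\le\tfrac74\langle p_{t+1},b(t)\rangle
\qquad\text{on }\mathcal E_t. \tag{5}
$$
Both terms on the left are nonnegative. Step 2 uses the first and Step 3 uses the second.

**Step 2: The regret is logarithmic in $\min\{\tau,T\}$.** The gap of a vertex is either $0$ or at least $\Delta$, so $\Delta(p_{t+1})\le(2\Delta(p_{t+1})-\Delta)_+$. Also, $\frac72b_a(t)=\Delta\sqrt{\kappa(\ln t)/n_a(t)}$. By (5) and convexity of the positive part,
$$
\Delta(p_{t+1})\le\Delta\sum_a p_{t+1,a}\left(\sqrt{\frac{\kappa\ln t}{n_a(t)}}-1\right)_+
\qquad\text{on }\mathcal E_t.
$$
By Lemma 1, the first round and the events $\mathcal E_t^c$ contribute at most $c_\nu$ to the regret. Using (3), we get
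$$
R_T\le c_\nu+\Delta\,\mathbb E\sum_{t=1}^{T-1}\left(\sqrt{\frac{\kappa\ln t}{n_{A_{t+1}}(t)}}-1\right)_+ . \tag{6}
$$

We bound this sum on each trajectory, so $\tau$ need not be a stopping time. Put $L=\kappa\ln\min\{\tau,T\}$ and $f(x)=(\sqrt{L/x}-1)_+$. The terms with $t>\tau$ vanish, and each other term is at most $f(n_{A_{t+1}}(t))$. If $L\le1$, then $f=0$ on $[1,\infty)$. If $L>1$, then since $f$ is nonincreasing,
$$
f(1)+\sum_{n\ge1}f(n)\le2f(1)+\int_1^Lf(x)\,\mathrm dx
=2(\sqrt L-1)+(\sqrt L-1)^2\le L. \tag{7}
$$
By (4), the sum in (6) is at most $KL$ in both cases. Since $K\kappa\Delta=C_\nu$,
$$
R_T\le C_\nu\,\mathbb E\bigl[\ln\min\{\tau,T\}\bigr]+c_\nu. \tag{8}
$$
This proves (1).

**Step 3: If $q>0$, then $\sqrt\tau$ is integrable.** Choose $p^\star\in\operatorname{Opt}$ with all coordinates at least $q$. Drop the first term of (5) and cancel the common factor $\sqrt{8\sigma^2\ln t}$. This gives
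$$
\frac{q}{\sqrt{m(t)}}\le7\sum_a\frac{p_{t+1,a}}{\sqrt{n_a(t)}}
\qquad\text{on }\mathcal E_t.
$$
(For $t=1$ the factor is zero, but the inequality just reads $q\le7$.) Take fourth powers and apply Jensen's inequality. Outside $\mathcal E_t$, use $m(t)\ge1$. We obtain
$$
\frac1{m(t)^2}\le\mathbf 1_{\mathcal E_t^c}+\Bigl(\frac7q\Bigr)^4\sum_a\frac{p_{t+1,a}}{n_a(t)^2}.
$$
Let $S=\sum_{t\ge1}m(t)^{-2}$. By Lemma 1, (3), and (4) with $f(n)=n^{-2}$,
$$
\mathbb E\,S\le\beta+3K(7/q)^4. \tag{9}
$$

The sequence $m(t)$ is nondecreasing, and $(\ln t)^2\le(4/e)^2\sqrt t\le3\sqrt t$. So every $t$ with $m(t)<\kappa\ln t$ satisfies
$$
S\ge\frac{t}{m(t)^2}\ge\frac{t}{\kappa^2(\ln t)^2}\ge\frac{\sqrt t}{3\kappa^2}.
$$
Hence $\sqrt\tau\le1+3\kappa^2S$, and Jensen's inequality gives $\mathbb E\ln\tau\le2\ln(1+3\kappa^2\,\mathbb E S)$. Together with (8) and (9), this proves (2). ∎

## Appendix B. Complements on the closed-form constants

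This appendix is not used in the proof of Theorem 1.

### B.1 The exponential dependence on the initialization is necessary

Let $K=2$, $\sigma=1$ and $u_0=0$, and let $\mathcal P$ be the whole simplex. The law of $A_1$ does not depend on $\nu$, so we may label the arms so that $\mathbb P(A_1=1)\ge1/2$. Give arms 1 and 2 the deterministic payoffs $x$ and $2x$, where $x>0$. Then $d=2x$ and $\Delta=x$.

Suppose that $A_1=1$. As long as arm 2 has not been pulled and $t<e^{x^2/8}$, we have $U_2(t)=\sqrt{8\ln t}<x\le U_1(t)$, so arm 1 is pulled again. For $T=\lceil e^{x^2/8}\rceil$, it follows that
$$
R_T\ge\frac x2\,e^{x^2/8}.
$$
The closed form printed in Appendix A.1 of Hadiji et al. (2024) is $O(x^3)$ on this example, so it needs a correction. Their concentration lemma is applied for $t\ge1+d^2/(8\sigma^2)$, whereas its hypothesis is $\ln t>d^2/(8\sigma^2)$. The correction changes only terms independent of $T$.

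### B.2 The coefficient of $\ln T$

The original proof gives a coefficient of at least $65K\sigma^2\Delta^{-2}\sum_{p\in\operatorname{Ext}(\mathcal P)}\Delta(p)$. This exceeds $C_\nu$ as soon as two vertices are suboptimal. The following variant of Step 2 replaces $98$ by $64$, and so gives a smaller coefficient in every case.

On $\mathcal E_t$, optimism gives $\Delta(p_{t+1})\le\langle p_{t+1},U(t)-\mu\rangle$. As in Step 2,
$$
\Delta(p_{t+1})\le\sum_ap_{t+1,a}\Bigl[\bigl(2b_a(t)-\tfrac\Delta2\bigr)_++2\bigl(\widehat\mu_a(t)-\mu_a-\tfrac\Delta4\bigr)_+\Bigr].
$$
Apply (3) and sum over $1\le t<T$. By (4) and (7) with $L=128\sigma^2(\ln T)/\Delta^2$, the first terms total at most $64K\sigma^2(\ln T)/\Delta$.

For the second terms, realize the payoffs of each arm as an i.i.d. sequence read in order. Each sample size occurs at most once per arm. By the Chernoff bound and $\sum_{n\ge1}e^{-ny}\le1/y$, their expected total is at most
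$$
2Kd+2K\int_{\Delta/4}^\infty\sum_{n\ge1}e^{-nx^2/(2\sigma^2)}\,\mathrm dx\le2Kd+\frac{16K\sigma^2}{\Delta}.
$$
Therefore,
$$
R_T\le\frac{K\sigma^2}{\Delta}\,(64\ln T+16)+2Kd+c_\nu .
$$
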